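\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,titlesec}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\normalfont\filcenter}{\large\Roman{section}.}{.7em}{\large\scshape}
\titleformat*{\paragraph}{\itshape\mdseries}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
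\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\unn}[2]{\llbracket #1,#2\rrbracket}

\title{\scshape Convergence of local eigenvector processes\\ of Wigner matrices by relabelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the Gaussian limit, due to Benigni and Rezaei Feyzabady, of the processes $(\sqrt N\langle \bu_k,A_t\bu_\ell\rangle)_{t\in[0,1]}$. Here $\bu_k,\bu_\ell$ are bulk eigenvectors of a real Wigner matrix with all moments finite, and $(A_t)$ is a bounded H\"older family of traceless symmetric matrices with a limiting covariance. The only random matrix input is the asymptotic normality of eigenvectors in one direction, proved by Bourgade and Yau. No multi-resolvent local law and no central limit theorem for overlaps is used, and the proof also works at the edge. The result was originally stated for all generalized Wigner matrices. We show that it is false in that generality, and that it holds for all real generalized Wigner matrices with bounded moments once the coordinates are labelled at random.
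\end{abstract}

\section{Introduction and main results}

The eigenvectors $\bu_1,\dots,\bu_N$ of a large Wigner matrix are expected to resemble the columns of a Haar orthogonal matrix. For linear statistics this was proved under moment matching conditions in \cite{KY13,TV12}, and without them by Bourgade and Yau \cite{BY17}: for a deterministic unit vector $\bv$, finitely many of the projections $\sqrt N\langle\bv,\bu_k\rangle$ are asymptotically independent standard Gaussians.

Quadratic statistics have required heavier tools. Write $\langle A\rangle=\frac1N\Tr A$. For traceless $A$, the Eigenstate Thermalization Hypothesis (ETH) bounds the overlap $\sqrt N\langle\bu_k,A\bu_\ell\rangle$ by $N^\varepsilon\langle A^2\rangle^{1/2}$. It was proved by means of multi-resolvent local laws \cite{CES21,CES22b}. Gaussian fluctuations of overlaps were obtained in \cite{BL22,CES22a,CES22b} and, at the edge, in \cite{BCLX23,HHW25}. Benigni and Cipolloni \cite{BC24} proved that bulk overlaps are jointly Gaussian, by combining these local laws with the colored eigenvector moment flow of \cite{MY22}.

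Building on \cite{BC24}, Benigni and Rezaei Feyzabady \cite{BRF25} studied the process
\begin{equation}\label{eq:X}
\bX^{\bA}_{k,\ell}=\left(\sqrt{\frac{N}{1+\delta_{k\ell}}}\,\langle\bu_k,A_t\bu_\ell\rangle\right)_{t\in[0,1]}
\end{equation}
attached to a family $\bA=(A_t)_{t\in[0,1]}$ of traceless symmetric matrices. It involves at most two eigenvectors, unlike the global processes of \cite{Sil81,BG12,BPZ14}, which sum over a positive fraction of the spectrum. The purpose of this note is to derive its convergence directly from the linear statement of \cite{BY17}.

\begin{defn}\label{def:W}
A \emph{generalized Wigner matrix} is a real symmetric $N\times N$ matrix $W$ whose entries $(w_{ab})_{a\leqslant b}$ are independent and centered, with variances $s_{ab}$, and satisfy
\[
\frac cN\leqslant s_{ab}\leqslant\frac CN,\qquad \sum_{a=1}^Ns_{ab}=1,\qquad \E|\sqrt Nw_{ab}|^q\leqslant C_q\quad\text{for all }q\in\mathbb N,
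\]
with positive constants independent of $N$. It is a \emph{Wigner matrix} if the off-diagonal entries have a common law and the diagonal entries have a common law.
\end{defn}

The eigenvalues are $\lambda_1\leqslant\dots\leqslant\lambda_N$. Given $W$, we choose the orthonormal basis of each eigenspace uniformly and independently; for simple eigenvalues this means independent random signs. The moment bounds and the random signs are implicit in \cite{BRF25}, through its use of \cite{BC24}. Throughout, $\pi$ is a uniform permutation of $\unn1N$, independent of $W$ and its eigenvectors, and $\bu_k^\pi=(u_k(\pi(a)))_{a=1}^N$. We fix $\alpha\in(0,1)$ and set
\[
\mathcal I_N=\unn{1}{N^{1/4}}\cup\unn{\alpha N}{(1-\alpha)N}\cup\unn{N-N^{1/4}}{N}.
\]

\begin{thm}\label{thm:main}
Fix $p\in\mathbb N$. For $i\in\unn1p$, let $k_i,\ell_i\in\mathcal I_N$ be deterministic indices such that the sets $\{k_i,\ell_i\}$ are distinct. Let $\bA_i=(A_{i,t})_{t\in[0,1]}$ be deterministic traceless real symmetric matrices with $\|A_{i,t}\|=o(\sqrt N)$ for each $t$. Suppose that there are constants $N_0,L_i,\gamma_i>0$ and functions $K_i$ such that, for all $s,t\in[0,1]$,
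\begin{equation}\label{eq:hyp}
\langle(A_{i,t}-A_{i,s})^2\rangle\leqslant L_i|t-s|^{\gamma_i}\quad(N\geqslant N_0),
\qquad
\langle A_{i,s}A_{i,t}\rangle\xrightarrow[N\to\infty]{}K_i(s,t).
\end{equation}
If $W$ is a Wigner matrix, then
\begin{equation}\label{eq:conv}
\big(\bX^{\bA_1}_{k_1,\ell_1},\dots,\bX^{\bA_p}_{k_p,\ell_p}\big)\xrightarrow[N\to\infty]{(d)}(\bG_1,\dots,\bG_p)\quad\text{in }C([0,1])^p,
\end{equation}
where the $\bG_i$ are independent centered Gaussian processes with covariances $K_i$. If $W$ is any generalized Wigner matrix, then \eqref{eq:conv} holds with every $\bu_k$ replaced by $\bu_k^\pi$.
\end{thm}

For Wigner matrices this contains \cite[Theorem 1.2]{BRF25}, which also requires bulk indices, bounded norms, $A_{i,0}=0$ and a lower bound on $\langle A_{i,t}^2\rangle$. The edge case was left open there.

However, that theorem asserts \eqref{eq:conv} for every generalized Wigner matrix, without relabelling. We do not prove this assertion, because it is false.

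\begin{prop}\label{prop:counter}
Fix $\rho\in(0,1)$ and let $N$ be even. Put $\varepsilon_a=1$ for $a\leqslant N/2$ and $\varepsilon_a=-1$ otherwise. Let $W$ be a generalized Wigner matrix with $s_{ab}=(1+\rho\varepsilon_a\varepsilon_b)/N$, and let $A_t=t\diag(\varepsilon_1,\dots,\varepsilon_N)$, so that \eqref{eq:hyp} holds with $K(s,t)=st$. Then there are $x\neq y$ in $(0,1)$ such that $X^{\bA}_{\lceil xN\rceil,\lceil yN\rceil}(1)$ does not converge in distribution to $\mathcal N(0,1)$.
\end{prop}

This example meets all the hypotheses of \cite{BRF25}. The discrepancy comes from \cite[Remark 2.2]{BRF25}, where the theorem of \cite{BC24}, proved for identically distributed entries, is carried over to general variance profiles with the same covariance. A dependence on the profile is already suggested by the two-resolvent law of \cite[(2.11) and Theorem 2.9]{ER24}. Theorem \ref{thm:main} covers, without relabelling, every real generalized Wigner matrix that satisfies the assumptions of \cite{BC24}. We do not determine exactly which other matrices satisfy \eqref{eq:conv}; see Section III.

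The proof rests on one observation. By \cite{BY17}, the coordinates of the rescaled eigenvectors are, \emph{up to their order}, close to an independent Gaussian sample, and for a Wigner matrix their order is uniformly random. A single moment bound for exchangeable vectors then does two jobs: it lets us replace the eigenvectors by Gaussian vectors in \eqref{eq:X}, and it gives tightness. This removes \cite{BC24} from the argument, and with it the colored moment flow, the multi-resolvent local laws and ETH. The moment bound holds for arbitrarily small observables. That matters for tightness, where \cite{BRF25} applies \cite{BC24} to increments that need not satisfy its hypothesis $\langle A^2\rangle\geqslant N^{-1+\delta}$.

Relabelling was applied to eigenvectors by Bauerschmidt, Knowles and Yau \cite[Section 8]{BKY17}. The work closest to ours in method is that of Henheik and Knowles \cite{HK27}, who use it to deduce optimal ETH \emph{bounds} from isotropic delocalization. Our Lemma \ref{lem:moment} is a cruder, finite-moment relative of their Lemma 2.2, and we prove it with Maurey's martingale \cite{Mau79}. What we add is the passage to the limiting \emph{law}. Comparing a permuted sequence with an independent sample is an idea from the theory of rank statistics \cite{Haj61}, and the second moment argument in Lemma \ref{lem:coupling} is in the style of \cite{DF84}.

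\section{Proof of the main results}

We begin with the only fact about eigenvectors that we need. Fix $m\in\mathbb N$. For a deterministic set $I\subset\mathcal I_N$ of size $m$, let $U$ be the $N\times m$ matrix with columns $(\sqrt N\bu_k)_{k\in I}$, and let $U_1,\dots,U_N\in\R^m$ be its rows.

\begin{prop}[{\cite[Theorem 1.2]{BY17}}]\label{prop:BY}
Let $W$ be a generalized Wigner matrix. Every mixed moment of $U^\top\bv=(\sqrt N\langle\bv,\bu_k\rangle)_{k\in I}$ converges to that of $\mathcal N(0,\mathrm{Id}_m)$, uniformly in $I$ and in deterministic unit vectors $\bv\in\R^N$.
\end{prop}

The statement in \cite{BY17} concerns moments that are even in each variable; the others vanish because of the random signs. By the method of moments, applied along arbitrary sequences of unit vectors, the characteristic function of $U^\top\bv$ at any fixed point also converges uniformly in $\bv$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|A\|_\HS^2=\Tr A^2$. Let $(\be_a)$ be the standard basis and $\be=N^{-1/2}(1,\dots,1)$. For a random vector $\bx\in\R^N$, put
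\[
[\bx]_q=\sup_{|\bv|=1}\|\langle\bv,\bx\rangle\|_q,\qquad \bx^\circ=\bx-\langle\be,\bx\rangle\be .
\]
A sequence $Z=(Z_a)_{a=1}^N$ is \emph{exchangeable} if $Z^\sigma=(Z_{\sigma(a)})_{a=1}^N$ has the law of $Z$ for every permutation $\sigma$. We write $Z^{ab}$ when $\sigma$ is the transposition $(a\,b)$.

\begin{lem}\label{lem:moment}
Let $q\geqslant2$, $N\geqslant 2$, and let $\bx,\by$ be random vectors with finite moments such that $(x_a,y_a)_{a=1}^N$ is exchangeable. For every deterministic traceless symmetric $A$,
\begin{equation}\label{eq:moment}
\|\langle\bx,A\by\rangle\|_q\leqslant C_q\|A\|_\HS[\bx]_{2q}[\by]_{2q}
\qquad\text{and}\qquad
[\bx^\circ]_q\leqslant C_q\|x_1\|_q .
\end{equation}
\end{lem}

\begin{proof}
Let $Z_a=(x_a,y_a)$, let $f$ be a polynomial, and let $\bar f$ be the average of $f(Z^\sigma)$ over all $\sigma$. We claim that, for numbers $r_a\geqslant0$,
\begin{equation}\label{eq:swap}
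\|f(Z)-f(Z^{ab})\|_q\leqslant r_a+r_b\ \text{ for all }a,b
\quad\Longrightarrow\quad
\|f(Z)-\bar f\|_q^2\leqslant C_q\sum_ar_a^2 .
\end{equation}
We may assume $r_1\geqslant\dots\geqslant r_N$. Let $S_a$ be the group of permutations of $\unn aN$, and let $f_a$ be the average of $f(Z^\sigma)$ over $\sigma\in S_a$. This is the conditional expectation of $f(Z)$ given the $S_a$-invariant functions of $Z$, so $(f_a)$ is a martingale from $f_1=\bar f$ to $f_N=f(Z)$. Each element of $S_a$ is uniquely of the form $\sigma\circ(a\,b)$ with $\sigma\in S_{a+1}$ and $b\geqslant a$. Hence $f_{a+1}-f_a$ is an average of the variables $f(Z^\sigma)-f((Z^\sigma)^{ab})$ with $b\geqslant a$, and $\|f_{a+1}-f_a\|_q\leqslant2r_a$. Burkholder's inequality, in the form $\|f_N-f_1\|_q^2\leqslant C_q\sum_a\|f_{a+1}-f_a\|_q^2$, gives \eqref{eq:swap}.

Take $f=\langle\bx,A\by\rangle$. With $\bd=\be_a-\be_b$ we have $\bx^{ab}=\bx-\langle\bd,\bx\rangle\bd$, so
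\[
f(Z)-f(Z^{ab})=\langle\bd,\bx\rangle\langle A\bd,\by\rangle+\langle A\bd,\bx^{ab}\rangle\langle\bd,\by\rangle .
\]
By H\"older's inequality, \eqref{eq:swap} applies with $r_a=3|A\be_a|[\bx]_{2q}[\by]_{2q}$. Since $\Tr A=0$,
\[
\bar f=\frac{\langle\be,A\be\rangle}{N-1}\Big(N\langle\be,\bx\rangle\langle\be,\by\rangle-\sum_ax_ay_a\Big),
\qquad\text{so}\qquad \|\bar f\|_q\leqslant4\|A\|[\bx]_{2q}[\by]_{2q}.
\]
This proves the first bound. For the second, take $f=\langle\bv,\bx^\circ\rangle$. Then $\bar f=0$ and $f(Z)-f(Z^{ab})=(v_a-v_b)(x_a-x_b)$, so we can use $r_a=2|v_a|\|x_1\|_q$.
\end{proof}

Next we match the rows of $U$ with a Gaussian sample.

\begin{lem}\label{lem:coupling}
On an extension of the probability space, there is an $N\times m$ matrix $\Gamma$ of independent standard Gaussians, with rows $\Gamma_a$, such that $(U_{\pi(a)},\Gamma_a)_{a=1}^N$ is exchangeable and $\E|U_{\pi(1)}-\Gamma_1|^4\to0$.
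\end{lem}

\begin{proof}
Let $\mu=\frac1N\sum_a\delta_{U_a}$ and $\theta\in\R^m$. Proposition \ref{prop:BY}, with $\bv=\be_a$ and $\bv=(\be_a-\be_b)/\sqrt2$, gives
\[
\E\hat\mu(\theta)=\frac1N\sum_a\E e^{\ii\langle\theta,U_a\rangle}\to e^{-|\theta|^2/2},
\qquad
\E|\hat\mu(\theta)|^2=\frac1{N^2}\sum_{a,b}\E e^{\ii\langle\theta,U_a-U_b\rangle}\to e^{-|\theta|^2}.
\]
Thus $\hat\mu(\theta)\to e^{-|\theta|^2/2}$ in $L^2$. By Fourier inversion for smooth compactly supported test functions, $\mu\to\mathcal N(0,\mathrm{Id}_m)$ weakly in probability. The same holds for the empirical measure $\mu'$ of independent standard Gaussian vectors $\xi_1,\dots,\xi_N\in\R^m$, which we take independent of $(U,\pi)$.

The transport distance with cost $|x-y|\wedge1$ is bounded and metrizes weak convergence, so the expected distance between $\mu$ and $\mu'$ tends to zero. By Birkhoff's theorem on doubly stochastic matrices, this distance is attained by a permutation $\sigma=\sigma(U,\xi)$. Therefore
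\begin{equation}\label{eq:match}
\E\,\frac1N\sum_a\big(|U_a-\xi_{\sigma(a)}|\wedge1\big)\to0 .
\end{equation}
Set $\Gamma_a=\xi_{\sigma(\pi(a))}$. Given $(U,\xi)$, both $\pi$ and $\sigma\circ\pi$ are uniform. The first fact gives exchangeability, and the second shows that $\Gamma$ has the law of $\xi$. By \eqref{eq:match}, $U_{\pi(1)}-\Gamma_1\to0$ in probability. This difference is bounded in $L^8$ by Proposition \ref{prop:BY}, so it tends to zero in $L^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $W$ is a Wigner matrix, then $(w_{\pi(a)\pi(b)})$ has the law of $W$, so $(\bu_k^\pi)_k$ has the law of $(\bu_k)_k$. It is thus enough to prove the relabelled statement. Choose $I\subset\mathcal I_N$ of size $m=2p$ containing all $k_i,\ell_i$. For $k\in I$, let $\bx_k=\sqrt N\bu_k^\pi$ and let $\bg_k$ be the corresponding column of $\Gamma$. The processes under study are
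\[
X_i(t)=\frac{\langle\bx_{k_i},A_{i,t}\bx_{\ell_i}\rangle}{\sqrt{N(1+\delta_{k_i\ell_i})}}.
\]
Conditioning on $\pi$ in Proposition \ref{prop:BY} gives $[\bx_k]_q=O(1)$ for every $q$, and clearly $[\bg_k]_q=O(1)$.

\smallskip\noindent\emph{Finite-dimensional distributions.}
Let $B$ be traceless and symmetric, with $\langle B^2\rangle=O(1)$ and $\|B\|=o(\sqrt N)$. We have
\[
\langle\bx_k,B\bx_\ell\rangle-\langle\bg_k,B\bg_\ell\rangle=\langle\bx_k-\bg_k,B\bx_\ell\rangle+\langle\bx_\ell-\bg_\ell,B\bg_k\rangle .
\]
By Lemma \ref{lem:coupling}, each term on the right has the form $\langle\bz,B\by\rangle$, where $(z_a,y_a)_a$ is exchangeable, $[\bz]_4$ and $[\by]_4$ are bounded, and $\|z_1\|_4\to0$. Writing $\bz=\bz^\circ+\langle\be,\bz\rangle\be$ and using both parts of \eqref{eq:moment}, we get
\begin{equation}\label{eq:replace}
\|\langle\bz,B\by\rangle\|_2\leqslant C\|B\|_\HS\|z_1\|_4[\by]_4+\|B\|[\bz]_4[\by]_4=o(\sqrt N).
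\end{equation}

Now fix finitely many times $t_j$ and real coefficients $c_{ij}$, and put $B_i=\sum_jc_{ij}A_{i,t_j}$. By \eqref{eq:replace}, the sum $\sum_{i,j}c_{ij}X_i(t_j)$ differs by $o(1)$ in $L^2$ from
\[
\sum_{i=1}^p\frac{\langle\bg_{k_i},B_i\bg_{\ell_i}\rangle}{\sqrt{N(1+\delta_{k_i\ell_i})}}=\langle\bg,M\bg\rangle,\qquad \bg=(\bg_k)_{k\in I}\sim\mathcal N(0,\mathrm{Id}_{mN}).
\]
Here $M$ has the block $B_i/\sqrt{2N}$ in position $(k_i,k_i)$ if $k_i=\ell_i$, and the block $B_i/(2\sqrt N)$ in positions $(k_i,\ell_i)$ and $(\ell_i,k_i)$ otherwise. Different $i$ occupy different positions. Hence $\Tr M=0$, $\|M\|\to0$, and
\[
2\Tr M^2=\sum_i\langle B_i^2\rangle\to V:=\sum_{i,j,j'}c_{ij}c_{ij'}K_i(t_j,t_{j'}).
\]
Denoting the eigenvalues of $M$ by $\nu_n$, we conclude that
\[
\E e^{\ii\langle\bg,M\bg\rangle}=\prod_n(1-2\ii\nu_n)^{-1/2}=\exp\big(-\Tr M^2+O(\|M\|\Tr M^2)\big)\to e^{-V/2}.
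\]
The limit is the characteristic function of $(G_i(t_j))_{i,j}$ at $(c_{ij})$, as required.

\smallskip\noindent\emph{Tightness.}
We treat one process at a time and drop the index $i$. For $N\geqslant N_0$ the paths are continuous by \eqref{eq:hyp}, and \eqref{eq:moment} gives
\[
\|X(t)-X(s)\|_q\leqslant C\langle(A_t-A_s)^2\rangle^{1/2}\leqslant C|t-s|^{\gamma/2}.
\]
For $q>\max(2,2/\gamma)$ this is Kolmogorov's criterion. Explicitly, if $\Delta_j$ is the largest absolute increment of $X$ over the $2^j$ dyadic intervals of length $2^{-j}$, then
\[
\E\sup_{|t-s|\leqslant2^{-n}}|X(t)-X(s)|\leqslant2\sum_{j\geqslant n}\|\Delta_j\|_q\leqslant C\sum_{j\geqslant n}2^{j/q-j\gamma/2}\xrightarrow[n\to\infty]{}0
\]
uniformly in $N\geqslant N_0$. Since $X(0)$ converges in distribution, the sequence is tight in $C([0,1])$.
\end{proof}

The counterexample comes from computing the norm of a commutator in two bases.

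\begin{proof}[Proof of Proposition \ref{prop:counter}]
For $x,y\in(0,1)$, let $k=\lceil xN\rceil$, $\ell=\lceil yN\rceil$ and $F_N(x,y)=(\lambda_k-\lambda_\ell)^2X^{\bA}_{k,\ell}(1)^2$. Evaluating $\frac1N\E\sum_{a,b}(WA_1-A_1W)_{ab}^2$ in the eigenbasis and in the standard basis gives
\begin{equation}\label{eq:sumrule}
\int_0^1\!\!\int_0^1\E F_N(x,y)\,\mathrm dx\,\mathrm dy=\frac1N\sum_{a,b}s_{ab}(\varepsilon_a-\varepsilon_b)^2=2(1-\rho).
\end{equation}
By the semicircle law (see for instance \cite{EKYY13}), $\lambda_{\lceil xN\rceil}$ converges in probability to the $x$-quantile $\kappa(x)$ of the semicircle distribution of variance one. Suppose that the proposition fails. Then, for all $x\neq y$, $F_N(x,y)$ converges in distribution to $(\kappa(x)-\kappa(y))^2$ times the square of a standard Gaussian. By Fatou's lemma, applied first to the expectation and then to the integral, the lower limit of the left side of \eqref{eq:sumrule} is at least
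\[
\int_0^1\!\!\int_0^1(\kappa(x)-\kappa(y))^2\,\mathrm dx\,\mathrm dy=2 .
\]
This contradicts $\rho>0$.
\end{proof}

\section{An example and two complements}

Nothing in this section is needed for the results above.

\paragraph{Brownian bridge.}
Let $h_a(t)=\min\{1,(Nt-a+1)_+\}$ and $A_t=\diag(h_a(t)-t)_{a=1}^N$. Then $A_t$ is traceless, $\|A_t\|\leqslant1$, $\langle(A_t-A_s)^2\rangle\leqslant|t-s|$ and $\langle A_sA_t\rangle\to s\wedge t-st$. So for a Wigner matrix and $k\in\mathcal I_N$, the linearly interpolated partial sums of $\sqrt{N/2}\,(u_k(a)^2-1/N)$ converge to a Brownian bridge. This is an interpolated form of the first example in \cite{BRF25}, and it now includes the top eigenvector.

\paragraph{Typical labellings.}
For a generalized Wigner matrix and given indices and observables, labellings as in Proposition \ref{prop:counter} are rare. Let $\bX$ be the vector of relabelled processes in Theorem \ref{thm:main}, and let $\bX'$ be built from an independent copy of the eigenvectors and the same $\pi$. Our proof uses only the conclusion of Proposition \ref{prop:BY}, which also holds for the $N\times2m$ matrix $(U,U')$. Thus $(\bX,\bX')$ converges to two independent copies of $\bG=(\bG_1,\dots,\bG_p)$. For bounded continuous $\Phi$, the variable $\E[\Phi(\bX)\mid\pi]$ therefore has mean tending to $\E\Phi(\bG)$ and second moment $\E\Phi(\bX)\Phi(\bX')\to(\E\Phi(\bG))^2$. Hence it converges to $\E\Phi(\bG)$ in probability.

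\paragraph{A fixed labelling.}
For any other ensemble for which the conclusion of \cite{BC24} is granted, as it is in \cite{BRF25}, convergence follows in a few lines. Precisely, \emph{assume} that for all bounded traceless symmetric observables $B$ with $\langle B^2\rangle\geqslant N^{-1/2}$, the normalized overlaps $X_i(B)/\langle B^2\rangle^{1/2}$ have the mixed moments of a centered Gaussian family up to $o(1)$. Here $X_i(B)$ is the overlap \eqref{eq:X} for the pair $(k_i,\ell_i)$, and the covariance before normalization is $\delta_{ii'}\langle BB'\rangle$. Then \eqref{eq:conv} holds for uniformly bounded traceless symmetric families satisfying \eqref{eq:hyp}.

Indeed, fix a bounded traceless symmetric $D$ with $\langle D^2\rangle=1$. Given a bounded traceless symmetric $A$, put $h=\langle A^2\rangle^{1/2}$ and $\tau=h+N^{-1/4}$, and write $A=(A+\tau D)-\tau D$. The assumption applies to both terms. By linearity, the finite-dimensional distributions converge and $\|X_i(A)\|_q\leqslant C(h+N^{-1/4})$. Also $|X_i(A)|\leqslant\sqrt N\|A\|_\HS=Nh$. The smaller of these two bounds is at most $Ch^{1/5}$, so the tightness argument applies with $\gamma/5$ in place of $\gamma$.

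\end{document}
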